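\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,enumitem,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbf{F}}
\newcommand{\Ex}{\mathbf{E}}
\renewcommand{\tilde}[1]{\widetilde{#1}}

\begin{document}

\title{On the Complexity of Estimating the Success Probability in Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geil, Matsumoto and Thomsen used the footprint bound to estimate the success
probability $p$ of random linear network coding. We study how far such
estimates can be improved within a given running time, the field $\F_q$ being
fixed. For acyclic networks with $|E|$ edges, rate $h$ and $|T|$ sinks, a
randomized algorithm finds $p$ to any fixed relative error in time
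$|E|^{O(h|T|)}$. Our main results are two lower bounds. First, for two sinks
and $q\geq3$ it is NP-hard to tell whether the footprint bound is essentially
$p$ or at most about $p^2$, and under the randomized gap exponential time
hypothesis this takes time $|E|^{\Omega(h)}$. Second, for $h\geq4$ and
$|T|\geq2$, approximating $p$ even within a factor $2^{\sqrt{|E|}}$ takes time
$|E|^{\Omega(h|T|/\log_h(h|T|))}$ under the randomized exponential time
hypothesis. Under this hypothesis the exponent of the algorithm therefore has
the optimal order whenever $2\leq|T|\leq h^{O(1)}$.
\end{abstract}

\section{Introduction}\label{secintro}

Network coding lets the inner nodes of a network combine the symbols they
receive, and it achieves the min-cut rate in multicast \cite{ahlswede}. Ho
et~al.~\cite{ho} showed that the nodes may choose linear combinations
independently and at random. The probability that all sinks can then decode is
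called the success probability. Lower bounds on it are given in
\cite{ho,gmt,balli,guang}.

Geil, Matsumoto and Thomsen \cite{gmt} obtained their bound from the leading
monomial of a product of determinants, one for each sink. They also observed
that the footprint of a certain ideal determines the success probability
exactly, but they set this formula aside because the footprint appears hard to
compute. This leaves open how much of the distance between the leading monomial
and the full footprint an algorithm can cover. Simulation settles the matter
when the success probability is not small. Over a fixed field, however, it can
be exponentially small in the size of the network, and this is the case we
shall be concerned with.

Write $h$ for the rate, $E$ for the set of edges and $T$ for the set of sinks.
In Section~\ref{secalg} we show that the whole distance can be covered, up to a
small relative error, in randomized time $|E|^{O(h|T|)}$. For one sink
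polynomial time is enough. The rest of the paper shows that little can be
saved. For two sinks and $q\geq3$ it is NP-hard to distinguish networks where
the bounds of \cite{gmt} are essentially exact from networks where they are at
most about the square of the truth. Under the randomized gap exponential time
hypothesis this crude distinction takes time $|E|^{\Omega(h)}$, so its exponent
has the same order as that of an accurate estimate (Theorem~\ref{thetwo}).
Under the randomized exponential time hypothesis, and for $h\geq4$ and
$|T|\geq2$, the exponent $h|T|$ is necessary up to a factor
$O(\log_h(h|T|))$ (Theorem~\ref{themany}).

We know of no earlier work on the complexity of approximating the success
probability, except in the case $h=|T|=1$. With all coefficients random, that
case is two-terminal reliability in an acyclic graph. Approximation schemes for
it were found by Feng and Guo \cite{feng} and by Amarilli
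et~al.~\cite{amarilli}, both building on \cite{arenas}.

Our lower bounds pass through the problem of finding a cheapest subgraph with
$h$ edge disjoint paths to every sink. Cheriyan et~al.~\cite{cheriyan} showed
that this problem is APX-hard for two sinks, and Liao et~al.~\cite{liao} that
it is hard to approximate within $\Omega(|T|/\log|T|)$. From these papers we
take the idea of blocking unwanted paths by extra edges into the sinks. Chitnis
et~al.~\cite{chitnis} used a grid of crossing paths to get a tight running time
bound for the exact solution of a related problem in graphs with cycles. In our
grid the paths are kept straight by the topology alone. No large weights are
needed, and so a multiplicative gap survives while the rate stays small.

\section{Preliminary}\label{secpre}

We use the delay-free model of \cite{ho,gmt}. The sources of a directed acyclic
graph $G=(V,E)$ together generate symbols $X(1),\ldots,X(h)\in\F_q$, and edge
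$j$ carries
\[
Y(j)=\sum_i a_{i,j}X(i)+\sum_{i:\,\mathrm{head}(i)=\mathrm{tail}(j)}f_{i,j}Y(i),
\]
where the first sum is over the symbols generated at $\mathrm{tail}(j)$. We may
assume $h\leq|E|$. Some coefficients may be fixed in advance. The others,
called $X_1,\ldots,X_\mu$, are chosen independently and uniformly from $\F_q$.
A choice is a \emph{solution} if every sink receives $h$ independent
combinations of the symbols. The success probability $p(G)$ is the probability
of choosing a solution.

Let $A=(a_{i,j})$ and $F=(f_{i,j})$. For $t\in T$ let $B_t$ be the $h\times|E|$
matrix with distinct indeterminates in the columns of the edges entering $t$
and zeros elsewhere. With the fixed coefficients inserted, put
\[
M_t=\begin{pmatrix}A&0\\ I-F&B_t^T\end{pmatrix},\qquad
\tilde P=\prod_{t\in T}|M_t|.
\]
We regard $\tilde P$ as a polynomial in $X_1,\ldots,X_\mu$ whose coefficients
are polynomials in the entries of the $B_t$. The solutions are the points at
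which it is nonzero \cite{ho,gmt}. Let $\widehat P$ be its remainder modulo
$X_1^q-X_1,\ldots,X_\mu^q-X_\mu$. For $q>|T|$ we have $\widehat P=\tilde P$.
Define
\[
\varphi(X_1^{j_1}\cdots X_\mu^{j_\mu})=\prod_{v=1}^\mu(1-j_v/q).
\]
Let $p_{\min}(G)$ be the least value of $\varphi$ on the support of
$\widehat P$. Let $p_{\max}(G)$ be the greatest value of $\varphi$ on a leading
monomial of $\widehat P$, taken over all monomial orderings. These are the
weakest and the strongest form of the footprint bound. A \emph{flow} to $t$ is
a system of $h$ edge disjoint paths ending in $t$, the $i$-th of which starts
at the source of $X(i)$.

\begin{theorem}\label{thegmt}
If $p(G)>0$ then $p_{\min}(G)\leq p_{\max}(G)\leq p(G)$. If no coefficient is
fixed, then every monomial of $|M_t|$ in $X_1,\ldots,X_\mu$ is the product of
the coefficients along a flow to $t$.
\end{theorem}

\begin{proof}
See \cite[Th.~5 and Th.~11]{gmt}.
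\end{proof}

A \emph{constraint system} consists of unknowns with nonempty finite domains
and of constraints, each of which lists the allowed pairs of values for two
distinct unknowns. Its \emph{value} is the largest fraction of the constraints
satisfied by one assignment. It is \emph{$\Delta$-sparse} if all domains have
at most $8$ elements and every unknown occurs in at least one and at most
$\Delta$ constraints. Algorithms may be randomized with bounded error. We use
the randomized exponential time hypothesis and its gap version in the following
form, where $N$ is the number of unknowns.

\begin{description}
\item[ETH.] For some $\Delta$ and $\beta>0$, no algorithm decides in time
$O(2^{\beta N})$ whether a $\Delta$-sparse system is satisfiable.
\item[Gap-ETH.] For some $\Delta$ and $\beta,\varepsilon_0>0$, no algorithm
distinguishes in time $O(2^{\beta N})$ satisfiable $\Delta$-sparse systems from
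those of value at most $1-\varepsilon_0$.
\end{description}

These follow from the usual formulations for 3-SAT \cite{ipz,dinur,mr} by
bounding the number of occurrences of each variable \cite{ipz,py} and
introducing one unknown for each variable and each clause.

\section{Computation of the Success Probability}\label{secalg}

Our algorithm follows a weighted list of partial codes through the network and
thins the list out after every step. The thinning rule adapts sampling by
Nagamochi--Ibaraki forests \cite{fung} to vectors. It is close in spirit to the
code sparsification of \cite{khanna}. Call $\psi:\F_q^D\to[0,\infty)$
\emph{subadditive} if $\psi(v)\leq\psi(u_1)+\cdots+\psi(u_l)$ whenever $v$ lies
in the span of $u_1,\ldots,u_l$.

\begin{lemma}\label{lemthin}
Let $K\geq1$ be an integer, and consider a list of $N$ pairs $(v,w)$ with
$0\neq v\in\F_q^D$ and rational $w>0$. In polynomial time one can draw a
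reweighted sublist, of expected length at most $4KD\sqrt N$, with the following
property. For every subadditive $\psi$, the sums $Z$ and $Z'$ of $w\psi(v)$
over the old and the new list satisfy
\[
\Ex Z'=Z,\qquad \Ex (Z')^2\leq(1+1/K)Z^2 .
\]
\end{lemma}

\begin{proof}
Start with empty layers $1,2,\ldots$ and go through the list in order of
nonincreasing weight. Put each $v$ into the first layer whose present members
do not span $v$. A layer receives at most $D$ vectors. Let $\pi_j$ be the
smallest of the numbers $1,\frac12,\frac14,\ldots$ which is at least
$\min\{1,K/j\}$. Independently keep each member of layer $j$ with probability
$\pi_j$ and divide its weight by $\pi_j$. Then $\Ex Z'=Z$, and the expected
length is at most $\sum_{j\leq N}2KD/j\leq4KD\sqrt N$.

Let $(v,w)$ belong to layer $j$. In every earlier layer, $v$ is spanned by
vectors of weight at least $w$. Hence each of the layers $1,\ldots,j$
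contributes at least $w\psi(v)$ to $Z$, and $w\psi(v)\leq Z/j$. As
$1/\pi_j-1\leq j/K$, this pair contributes at most
\[
\frac jK\,(w\psi(v))^2\leq\frac ZK\,w\psi(v)
\]
to the variance of $Z'$. The variance is therefore at most $Z^2/K$.
\end{proof}

\begin{theorem}\label{thealg}
Given a network, possibly with fixed coefficients, and $0<\varepsilon<1$, one
can find a number $Z$ such that $|Z-p(G)|\leq\varepsilon p(G)$ with probability
at least $3/4$. The running time is polynomial in $(|E|+1)^{h|T|}$, $q$ and
$1/\varepsilon$.
\end{theorem}

\begin{proof}
Start with the $h\times(h+|E|)$ matrix $(I\ \ 0)$, whose columns are indexed by
the symbols and the edges. Take the edges $j$ in topological order. For each
coefficient $a_{i,j}$ or $f_{i,j}$ add the corresponding multiple of the column
of symbol or edge $i$ to the column of $j$. This takes $\nu\leq2|E|^2$ steps.
The multiplier in step $l$ is uniform on a set $\Omega_l$, which is $\F_q$ or a
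singleton. In the end the column of $j$ expresses $Y(j)$ in terms of the
symbols.

Represent a matrix $C$ of this size by the vector of all products
$\prod_{t\in T}|C_{J_t}|$, where each $J_t$ is a set of $h$ columns. Its length
is
\[
D=\binom{h+|E|}{h}^{|T|}\leq(|E|+1)^{h|T|}.
\]
A column operation acts linearly on the maximal minors. Therefore step $l$ with
multiplier $x$ multiplies this vector by an explicit $D\times D$ matrix
$U_l(x)$. Let $\Pi$ be the projection onto the coordinates where, for every
$t$, the set $J_t$ consists of edges entering $t$. The final vector $v$ comes
from a solution if and only if $v\Pi\neq0$. The functions
\[
\psi_l(v)=\Pr\big[vU_{l+1}(x_{l+1})\cdots U_\nu(x_\nu)\Pi\neq0\big]
\]
are subadditive by the union bound, and $\psi_0(v_0)=p(G)$ for the initial
vector $v_0$.

Begin with the list $(v_0,1)$. In step $l$ replace each $(v,w)$ by the pairs
$(vU_l(x),w/|\Omega_l|)$, $x\in\Omega_l$. Delete the zero vectors and apply
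Lemma~\ref{lemthin} with $K=\lceil16\nu/\varepsilon^2\rceil$. Let $Z_l$ be the
sum of $w\psi_l(v)$ over the resulting list. Before the thinning this sum
equals $Z_{l-1}$. Hence $\Ex Z_\nu=p(G)$, and the variance of $Z_\nu$ is at
most
\[
\big((1+1/K)^\nu-1\big)p(G)^2\leq\varepsilon^2p(G)^2/8.
\]
We output $Z_\nu$, which is the total weight of the vectors with $v\Pi\neq0$.
By Chebyshev's inequality it is inaccurate with probability at most $1/8$.

The lengths $N_l$ of the lists satisfy $\Ex N_l\leq4KD\sqrt{q\,\Ex N_{l-1}}$,
so $\Ex N_l\leq16qK^2D^2$ by induction. We abort if some $N_l$ exceeds
$128\nu qK^2D^2$, which happens with probability at most $1/8$. All weights
have polynomially many digits.
\end{proof}

For one sink the dependence on $h$ can be removed. We use the recent theorem
that the number of common bases of two matroids, given by independence oracles,
has a fully polynomial randomized approximation scheme
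\cite[Th.~1.2]{chenliu}, \cite{openai}.

\begin{proposition}\label{proone}
If $|T|=1$, the accuracy in Theorem~\ref{thealg} can be reached in time
polynomial in $|E|$, $q$ and $1/\varepsilon$.
\end{proposition}

\begin{proof}
Every $X_v$ occurs in a single entry of $M_t$. Thus $M_t=M+UXU'$, where
$X=\mathrm{diag}(X_1,\ldots,X_\mu)$, the matrices $U$ and $U'$ are constant,
and $M$ is free of the $X_v$. We get
\[
|M_t|=\begin{vmatrix}M&U\\-XU'&I\end{vmatrix}.
\]
Each of the last $\mu$ rows depends on its own variable and so has $q$
versions. Take these versions and the upper rows as ground set. Consider the
linear matroid on this set and the partition matroid which allows one version
of each row. If the former does not have full rank then $p(G)=0$. Otherwise the
two have exactly $q^\mu p(G)$ common bases. Each indeterminate of $B_t$ occurs
only once, so testing independence means finding the rank of a mixed matrix.
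This can be done in polynomial time \cite{murota}.
\end{proof}

\section{From Constraints to Networks}\label{secnet}

In a \emph{$(k,g)$-system} the unknowns have colours $1,\ldots,2k$ and the
constraints are divided among $g$ blocks. A block has row unknowns
$u_1,\ldots,u_k$ and column unknowns $v_1,\ldots,v_k$, where $u_i$ has colour
$i$ and $v_j$ has colour $k+j$. Each cell $(i,j)$ of the block holds at most
one constraint, which concerns $u_i$ and $v_j$. Every unknown lies in at least
one block. We write $m\geq1$ for the total number of constraints and $n$ for
the largest size of a domain.

From such a system we build a network $G_0=(V_0,E_0)$ in which some edges are
\emph{marked}. It has sources $s_1,\ldots,s_{2k}$ with one symbol each. For
every unknown $u$, of colour $i$ say, and every value $a$ of $u$ there is a
node $z(u,a)$ and a \emph{selector edge} $s_i\to z(u,a)$. The selector edges
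are marked if and only if $g>1$. Let $\sigma$ be the number of unknowns if
$g>1$, and let $\sigma=0$ if $g=1$.

For each block write $x(i,0,a)=z(u_i,a)$ and $y(0,j,b)=z(v_j,b)$, where $a$ and
$b$ range over the domains of $u_i$ and $v_j$. Add new nodes $x(i,j,a)$ and
$y(i,j,b)$ for $1\leq i,j\leq k$, two new sinks $t$ and $t'$, and the following
edges.
\begin{enumerate}[label=(\roman*)]
\item There are \emph{private edges} $x(i,j-1,a)\to x(i,j,a)$ and
$y(i-1,j,b)\to y(i,j,b)$. They are marked if and only if cell $(i,j)$ holds a
constraint.
\item For each pair $(a,b)$ allowed by a constraint in cell $(i,j)$ there is a
marked \emph{shared edge} between two new nodes. Its tail receives edges from
$x(i,j-1,a)$ and $y(i-1,j,b)$. Its head sends edges to $x(i,j,a)$ and
$y(i,j,b)$.
\item For each $i$, all nodes $x(i,k,a)$ send an edge to a new node $x_i$,
which sends one edge to $t$. For each $j$, all nodes $y(k,j,b)$ send an edge to
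a new node $y_j$, which sends one edge to $t'$.
\item Each of $s_{k+1},\ldots,s_{2k}$ sends an edge to $t$, and each of
$s_1,\ldots,s_k$ sends an edge to $t'$.
\end{enumerate}
No other edge is marked. Ordering the cells by $i+j$ shows that $G_0$ is
acyclic. It has rate $2k$, $2g$ sinks and $O(gk^2n^2)$ edges. We may add a
source with an unmarked edge to every sink, and sinks with an unmarked edge
from every source. This \emph{padding} does not affect the arguments below.

\begin{lemma}\label{lemflow}
The network $G_0$ has the following properties.
\begin{enumerate}[label=(\arabic*)]
\item If some assignment satisfies $s$ constraints, then over every $\F_q$
there is a solution in which all but at most $\sigma+2m-s$ of the marked edges
carry zero.
\item Let $g=1$ and let the system have value $\theta$. Every flow to $t$ or
$t'$ contains exactly $m$ marked edges. A flow to $t$ and a flow to $t'$ have
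at most $\theta m$ marked edges in common.
\item If the system is unsatisfiable, then any choice of one flow to each sink
uses at least $\sigma+m+1$ marked edges altogether.
\end{enumerate}
\end{lemma}

\begin{proof}
We first describe the flows to the sink $t$ of a block. A flow uses all edges
entering $t$, so the paths from $s_{k+1},\ldots,s_{2k}$ are the edges in (iv).
For $i\leq k$ the path from $s_i$ enters the block at some $z(u_i,a)$ and
leaves it through $x_{\pi(i)}$, where $\pi$ is a permutation. Follow the nodes
of the forms $x(\cdot,\cdot,\cdot)$ and $y(\cdot,\cdot,\cdot)$ along this path.
The first index is unchanged in the step after an $x$-node, and it grows by one
in the step after a $y$-node. Thus $\pi(i)\geq i$, with equality only if the
path avoids the $y$-nodes. As $\pi$ is a permutation, equality holds for all
$i$.

The path from $s_i$ therefore visits $x(i,0,a),\ldots,x(i,k,a)$ for one value
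$a$. It uses exactly one marked edge in each cell of row $i$ that holds a
constraint. The flows to $t'$ follow the columns in the same way. A row path
and a column path can use the same marked edge only if their values satisfy the
constraint in their common cell.

This proves (2), and (3) for $g=1$. For $g>1$ the flows use at least one
selector edge for each unknown and at least one marked edge for each
constraint. If they use only $\sigma+m$ marked edges, then the selector edges
define an assignment, and in every cell with a constraint the two paths use the
same marked edge. The assignment then satisfies the system, which proves (3).

For (1), route all rows and columns according to the assignment, using the
shared edge wherever a constraint is satisfied. The union of these flows has
$\sigma+2m-s$ marked edges. The two flows of a block form a network with two
sinks. Such a network has a solution over every field, since $q\geq|T|$
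suffices whenever every sink has a flow \cite{jaggi}. (To apply this to our
sources, join a single new source to each of them by one edge and change basis
afterwards.) Scalars can be moved downstream, so we may assume that the
selector edges in the union carry the source symbols unchanged. Different
blocks have no other edges in common, and their solutions fit together.
\end{proof}

We next turn marked edges into probabilities. Put $\kappa=1-1/q$ and fix
$\zeta>0$. Let $c$ be any positive integer with $q\leq\kappa^{-\zeta c}$ and
put $L=c|E_0|^2$, so that
\begin{equation}\label{eqzeta}
q^{|E_0|^2}\leq\kappa^{-\zeta L}.
\end{equation}
Let $G=(V,E)$ arise from $G_0$ by replacing every marked edge with a path of
$L+1$ edges, and let all coefficients of $G$ be random. Then
$|E|\leq2c|E_0|^3$.

\begin{proposition}\label{proprob}
We have $p(G)>0$, and the following statements hold.
\begin{enumerate}[label=(\arabic*)]
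\item If the system is satisfiable then $p(G)\geq\kappa^{L(\sigma+m+\zeta)}$.
Otherwise $p(G)\leq\kappa^{L(\sigma+m+1-\zeta)}$.
\item If $g=1$ and the system has value $\theta$ then
$p(G)\leq\kappa^{L((2-\theta)m-\zeta)}$. If in addition $|T|=2$ and $q\geq3$
then
\[
\kappa^{L((2+\theta)m+\zeta)}\leq p_{\min}(G)\leq p_{\max}(G)\leq\kappa^{2Lm}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The network $G$ has at most $|E_0|^2$ \emph{old} coefficients, which correspond
to those of $G_0$, and $L$ \emph{new} ones for each marked edge $e$. Let $z_e$
be the product of the new coefficients of $e$. The events $z_e\neq0$ are
independent and have probability $\kappa^L$.

Take a solution for $G_0$ in which $\tau$ marked edges carry something nonzero.
With probability $\kappa^{L\tau}$ all of them have $z_e\neq0$. In that event we
get a solution for $G$ by dividing the coefficients leading into each such $e$
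by $z_e$. So at least one choice of the old coefficients succeeds, and
\eqref{eqzeta} gives $p(G)\geq\kappa^{L(\tau+\zeta)}$.

Suppose next that every choice of flows to all sinks uses at least $\tau'$
marked edges. At a solution, some monomial of each $|M_t|$ is nonzero. By
Theorem~\ref{thegmt}, at least $\tau'$ of the $z_e$ are then nonzero. Hence
\[
p(G)\leq2^{|E_0|}\kappa^{L\tau'}\leq\kappa^{L(\tau'-\zeta)}.
\]
All claims about $p(G)$ now follow from Lemma~\ref{lemflow}.

Finally let $g=1$, $|T|=2$ and $q\geq3$. Then $\widehat P=\tilde P$, and each
of its monomials is the product of the monomials of two flows. If these flows
have $s\leq\theta m$ marked edges in common, the new coefficients contribute
the factor
\[
\kappa^{2L(m-s)}(1-2/q)^{Ls}
\]
to $\varphi$. By \eqref{eqzeta} the old ones contribute a factor between
$\kappa^{\zeta L}$ and $1$. It remains to note that
$\kappa^3\leq1-2/q\leq\kappa^2$ for $q\geq3$.
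\end{proof}

\begin{example}
Let $k=g=m=n=1$ and $q\geq3$. Write $z_1$ and $z_2$ for the products $z_e$ of
the two private edges. If the constraint allows no pair, there is no shared
edge and $\tilde P$ has a single monomial. The footprint bound is then exact
and of order $\kappa^{2L}$. If the constraint allows the only pair, we get a
butterfly network with two bypasses. With $z$ belonging to the shared edge,
\[
\tilde P=(\alpha_1z_1+\alpha_2z)(\alpha_3z_2+\alpha_4z)Q,
\]
where the $\alpha_i$ are monomials in the old coefficients and $Q$ depends only
on $B_t$ and $B_{t'}$. None of the four monomials gives more than
$\kappa^{2L}$, but the success probability has order $\kappa^L$.
\end{example}

\begin{remark}
In the examples of \cite{gmt}, nodes of indegree one forward their input. Our
results remain true under this convention. Replace each inner node of the long
paths by two nodes joined by two parallel edges, which at most triples $|E|$.
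Then $z_e$ is a product of $L$ independent sums $f+f'$ and is again nonzero
with probability $\kappa^L$. Any solution can be made to respect the convention
by moving scalars downstream. A sum used by both flows contributes $\kappa^2$
or $1-2/q$ to $\varphi$. So Proposition~\ref{proprob} holds as stated.
\end{remark}

\section{The Bound by Geil et al.}\label{sectwo}

To keep the rate small we need hard systems with few unknowns. The following
lemma rests on the agreement test of Dinur and Manurangsi \cite{dm}, which
Manurangsi \cite{manurangsi} developed into tight running time bounds. We give
a direct proof of the form needed here.

\begin{lemma}\label{lemgap}
For all $\Delta$ and $\varepsilon_0,\delta>0$ there is a $C$ such that the
following holds for every fixed $k\geq C$. A $\Delta$-sparse system with $N$
unknowns can be transformed in randomized time $O(2^{CN/k})$ into a
$(k,1)$-system with $n\leq2^{CN/k}$. With probability $1-O(1/N)$, a satisfiable
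input gives a satisfiable output, and an input of value at most
$1-\varepsilon_0$ gives an output of value at most $\delta$.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\begin{theorem}\label{thetwo}
Fix a prime power $q$ and $0<\varepsilon<1/4$. Consider the following tasks for
networks $G$ with two sinks, no fixed coefficients and $p(G)>0$.
\begin{enumerate}[label=(\alph*)]
\item Find a rational $\Lambda$ with $p(G)^{2-\varepsilon}\leq\Lambda\leq p(G)$.
\item For $q\geq3$, distinguish the case $p(G)\leq p_{\min}(G)^{1-\varepsilon}$
from the case $p(G)\geq p_{\max}(G)^{1/2+\varepsilon}$.
\end{enumerate}
Both tasks are NP-hard. Under Gap-ETH there are $\gamma>0$ and $h_0$, depending
on $\varepsilon$ but not on $q$, such that for no $h\geq h_0$ can either task
be solved in time $O(|E|^{\gamma h})$ on networks of rate $h$.
\end{theorem}

\begin{proof}
Choose a rational $\delta$ with $0<\delta<\varepsilon/4$. Given a
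$(k,1)$-system, construct $G$ with $\zeta=\delta$ and put $\rho=\kappa^{Lm}$.
Proposition~\ref{proprob} gives
\begin{align*}
p(G)&\geq\rho^{1+\delta},&p_{\max}(G)&\leq\rho^2
&&\text{if the system is satisfiable,}\\
p(G)&\leq\rho^{2-2\delta},&p_{\min}(G)&\geq\rho^{2+2\delta}
&&\text{if its value is at most }\delta,
\end{align*}
where the middle column assumes $q\geq3$. In the first case
$\Lambda\geq\rho^{(1+\delta)(2-\varepsilon)}>\rho^{2-2\delta}$ and
$p_{\max}(G)^{1/2+\varepsilon}\leq\rho^{1+2\varepsilon}\leq p(G)$. In the second
case $\Lambda\leq\rho^{2-2\delta}$ and
$p_{\min}(G)^{1-\varepsilon}\geq\rho^{(2+2\delta)(1-\varepsilon)}\geq p(G)$. So
an algorithm for either task separates the two cases.

By the PCP theorem and parallel repetition \cite{arora,raz}, it is NP-hard to
separate value $1$ from value at most $\delta$ for systems whose constraints
form a simple bipartite graph and whose domains have size bounded in terms of
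$\delta$. After adding unconstrained unknowns, such a system is a
$(k,1)$-system. The construction of $G$ takes polynomial time, and NP-hardness
follows.

Now suppose that one of the tasks can be solved in time $O(|E|^{\gamma h})$ at
rate $h$. Apply Lemma~\ref{lemgap} with $k=\lfloor h/2\rfloor$ and the
constants of Gap-ETH, and pad $G_0$ to rate $h$. Then
$|E|=O(n^6)=O(2^{6CN/k})$. As $h\leq3k$, we solve the problem in Gap-ETH in
time $O(2^{C'(\gamma+1/k)N})$, where $C'$ does not depend on $h$, $q$ or
$\gamma$. This is a contradiction when $\gamma$ is small and $h$ is large.
\end{proof}

For two sinks, Theorem~\ref{thealg} finds $p(G)$ within one percent in time
$|E|^{O(h)}$. Under Gap-ETH, an exponent of smaller order does not even allow a
lower bound that is guaranteed to reach $p(G)^{1.99}$.
Proposition~\ref{proone} shows that the second sink is needed.

\section{The Dependence on the Number of Sinks}\label{secmany}

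With more sinks we can use more blocks. We spread a sparse system over them by
routing its constraints through a layered graph. This method is due to Marx
\cite{marx}, and our use of an explicit switching network follows Curticapean
et~al.~\cite{curticapean}.

\begin{lemma}\label{lemroute}
For every $\Delta$ there is a $C$ such that the following holds for all fixed
$k\geq2$ and $g\geq1$. Put $r=1+\lceil\log_kg\rceil$ and
$W=k\lfloor g/r\rfloor$. A $\Delta$-sparse system with $N$ unknowns can be
transformed in randomized time $O(2^{CN/W})$ into a $(k,g')$-system with
$g'\leq g$ and $n\leq2^{CN/W}$. With probability $1-O(1/N)$ the output is
satisfiable if and only if the input is.
\end{lemma}

\begin{proof}
See the appendix. Note that $r\leq g$, because $g\leq2^{g-1}$.
\end{proof}

\begin{theorem}\label{themany}
Under ETH there are constants $\gamma>0$ and $c_0$ with the following property.
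Let $q$ be a prime power, and let $h\geq4$ and $d\geq2$ satisfy $hd\geq c_0$.
Then no algorithm with running time
\[
O\big(|E|^{\gamma hd/\log_h(hd)}\big)
\]
approximates $p(G)$ within a factor $2^{\sqrt{|E|}}$ for all networks of rate
$h$ with $d$ sinks, no fixed coefficients and $p(G)>0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lemroute} with $k=\lfloor h/2\rfloor\geq h/3$ and
$g=\lfloor d/2\rfloor\geq d/3$. As $k^3\geq h$ we have
$r\leq2+3\log_hd\leq3\log_h(hd)$, and therefore
\begin{equation}\label{eqW}
W\geq\frac{kg}{2r}\geq\frac{hd}{54\log_h(hd)}.
\end{equation}
Pad $G_0$ to rate $h$ and $d$ sinks, and construct $G$ with $\zeta=1/4$. The
two bounds in Proposition~\ref{proprob}(1) differ by the factor
$\kappa^{-L/2}$. We have $\sqrt{|E|}\leq L\sqrt{2/c}$, so this factor exceeds
$4^{\sqrt{|E|}}$ if $c$ is large enough in terms of $q$. An approximation as in
the theorem then decides satisfiability.

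Here $|E|=O(n^6)=O(2^{6CN/W})$. By \eqref{eqW} the total running time is
$O(2^{C'(\gamma+1/W)N})$, where $C'$ depends only on $\Delta$. Also by
\eqref{eqW}, $W$ tends to infinity with $hd$. This contradicts ETH when
$\gamma$ is small and $c_0$ is large.
\end{proof}

If $2\leq|T|\leq h^{O(1)}$ then $\log_h(h|T|)$ is bounded, and the exponents in
Theorems~\ref{thealg} and~\ref{themany} agree up to a constant factor. For
fixed $h\geq4$ and growing $|T|$ they differ by a factor of order $\log|T|$,
which we have not been able to remove. We also do not know whether some fixed
power of $p(G)$ can be guaranteed in polynomial time for two sinks.

\appendix

\section{Proofs of Lemma~\ref{lemgap} and Lemma~\ref{lemroute}}

We view the sparse system as a graph $\Gamma$ whose vertices are the unknowns
and whose edges are the constraints. In both proofs every new unknown gets a
\emph{bag} of vertices of $\Gamma$. Its values are the assignments to the bag
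which satisfy all constraints inside the bag. Every cell of every block holds
the constraint that its two assignments agree on their common vertices. A
satisfiable input clearly gives a satisfiable output. If some domain is empty,
the input is unsatisfiable and we output a fixed system of value zero. We do
the same if a bag exceeds the size stated below.

\begin{proof}[Proof of Lemma~\ref{lemgap}]
Choose $C_0$ such that
\begin{equation}\label{eqC}
2e^{-\delta C_0/2}+\frac{8}{\delta^3C_0}\leq\frac{\varepsilon_0}{2},
\end{equation}
and put $\alpha=C_0/k$, where $k\geq C_0$. Form sets
$S_1,\ldots,S_k,S'_1,\ldots,S'_k$ by putting each vertex into each set
independently with probability $\alpha$. The bag of row $i$ consists of $S_i$
and all neighbours of $S_i$. The bag of column $j$ is $S'_j$. With probability
$1-O(1/N)$ all bags have at most $2(\Delta+1)C_0N/k$ vertices. This gives the
bounds on $n$ and on the running time.

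Let $H$ be any bipartite graph between the rows and the columns with at least
$\delta k^2$ edges. Let $\lambda(i,i')$ be the number of columns adjacent to
both of the rows $i$ and $i'$, and let $I_j$ be the set of rows adjacent to
column $j$. We have
\[
\sum_j\sum_{i,i'\in I_j}e^{-\alpha\lambda(i,i')}
=\sum_{i,i'}\lambda(i,i')e^{-\alpha\lambda(i,i')}\leq\frac{k^2}{\alpha}.
\]
At least $\delta k/2$ columns have $|I_j|\geq\delta k/2$. So we can fix a set
$I=I(H)$ of at least $\delta k/2$ rows such that the mean of
$e^{-\alpha\lambda(i,i')}$ over $I\times I$ is at most $8/(\delta^3C_0)$.

For the analysis, give every vertex $v$ an independent random ordering of the
rows. Let $i_H(v)$ be the first row $i\in I$ in this ordering with $v\in S_i$,
if there is one. Orient the edges of $\Gamma$ arbitrarily. Call an edge $(u,v)$
\emph{$H$-good} if $i_H(u)$ and $i_H(v)$ exist and are both adjacent to some
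column $j$ with $v\in S'_j$. Given that they exist, these two rows are
independent and uniform on $I$, and they are independent of the sets $S'_j$.
By \eqref{eqC} an edge fails to be $H$-good with probability at most
$\varepsilon_0/2$.

These events are independent for disjoint edges, the degrees of $\Gamma$ are
bounded, and there are at most $2^{k^2}$ graphs $H$. Chebyshev's inequality
therefore shows that, with probability $1-O(1/N)$, for every $H$ the fraction
of $H$-good edges exceeds $1-\varepsilon_0$.

Assume that this happens and that some assignment to the new unknowns satisfies
a set $H$ of at least $\delta k^2$ cells. Give each vertex $v$ the value it has
in row $i_H(v)$, or any value if there is no such row. Let $(u,v)$ be $H$-good,
with column $j$ as above. The bags of rows $i_H(u)$ and $i_H(v)$ and of column
$j$ all contain $v$, so all three give $v$ the same value. Thus $u$ and $v$
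have received their values in row $i_H(u)$, and these satisfy the constraint
$(u,v)$. The input therefore has value greater than $1-\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemroute}]
Put $w=W/k$. For $0\leq b<w$ the sets
\[
A_b=\{b+iw:0\leq i<k\},\qquad A'_b=\{kb+j:0\leq j<k\}
\]
form two partitions of the residues modulo $W$. Regard each residue as an edge
between the two sets containing it. This gives a $k$-regular bipartite
multigraph. By K\H{o}nig's edge colouring theorem there is a map $\chi$ from
the residues to $\{1,\ldots,k\}$ which is bijective on every $A_b$ and every
$A'_b$.

The new unknowns are the pairs $(l,x)$, where $0\leq l\leq r$ and $x$ is a
residue. The colour of $(l,x)$ is $\chi(x)$ for even $l$ and $k+\chi(x)$ for
odd $l$. For $1\leq l\leq r$ and $0\leq b<w$, the unknowns in
$\{l-1\}\times A_b$ and $\{l\}\times A'_b$ form a block. There are $rw\leq g$
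blocks.

A \emph{walk} is a sequence $(0,x_0),\ldots,(r,x_r)$ with
$x_l\equiv kx_{l-1}+j_l\pmod W$ and $0\leq j_l<k$. Consecutive members of a
walk meet in a cell. Every residue has $k$ successors and $k$ predecessors, so
exactly $k^r$ walks pass through each unknown. The walks starting at $x_0$ end
at $k^rx_0+J$, where $0\leq J<k^r$. As $k^r\geq W$, any start and any end are
joined by at least $\lfloor k^r/W\rfloor\geq k^r/(2W)$ walks.

Choose independent uniform residues $x_v$ and $x_e$ for all vertices $v$ and
edges $e$ of $\Gamma$. For every incident pair $(v,e)$ choose a uniform walk
from $(0,x_v)$ to $(r,x_e)$, and put $v$ into the bags along it. A given walk
is chosen for $(v,e)$ with probability at most $2/(Wk^r)$. Hence the chosen
walk meets a given unknown with probability at most $2/W$. There are at most
$\Delta N$ incident pairs, and the walks of two pairs are independent unless
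the pairs have the same vertex or the same edge. By Chebyshev's inequality,
with probability $1-O(1/N)$ all bags have at most $3\Delta N/W$ vertices. This
gives the bounds on $n$ and on the running time.

Suppose that the output is satisfied. Give each vertex $v$ the value it has in
$(0,x_v)$. This value is preserved along all walks of $v$. For an edge $e$,
both ends therefore have their values in the bag of $(r,x_e)$, where the
constraint $e$ is satisfied. So the input is satisfiable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ahlswede} R.~Ahlswede, N.~Cai, S.-Y.~R. Li and R.~W. Yeung, Network
information flow, \emph{IEEE Trans. Inform. Theory} 46 (2000).

\bibitem{amarilli} A.~Amarilli, T.~van Bremen and K.~S. Meel, Conjunctive
queries on probabilistic graphs: the limits of approximability, \emph{Proc.
ICDT}, 2024.

\bibitem{arenas} M.~Arenas, L.~A. Croquevielle, R.~Jayaram and C.~Riveros,
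\#NFA admits an FPRAS, \emph{J. ACM} 68 (2021).

\bibitem{arora} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy, Proof
verification and the hardness of approximation problems, \emph{J. ACM} 45
(1998).

\bibitem{balli} H.~Balli, X.~Yan and Z.~Zhang, On randomized linear network
codes and their error correction capabilities, \emph{IEEE Trans. Inform.
Theory} 55 (2009).

\bibitem{chenliu} X.~Chen and K.~Liu, An FPRAS for counting common bases of two
matroids, arXiv:2610.06724.

\bibitem{cheriyan} J.~Cheriyan, B.~Laekhanukit, G.~Naves and A.~Vetta,
Approximating rooted Steiner networks, \emph{Proc. SODA}, 2012.

\bibitem{chitnis} R.~Chitnis, H.~Esfandiari, M.~Hajiaghayi, R.~Khandekar,
G.~Kortsarz and S.~Seddighin, A tight algorithm for strongly connected Steiner
subgraph on two terminals with demands, \emph{Algorithmica} 77 (2017).

\bibitem{curticapean} R.~Curticapean, S.~D\"oring, D.~Neuen and J.~Wang, Can
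you link up with treewidth?, arXiv:2410.02606.

\bibitem{dinur} I.~Dinur, Mildly exponential reduction from gap 3SAT to
polynomial-gap label-cover, ECCC TR16-128, 2016.

\bibitem{dm} I.~Dinur and P.~Manurangsi, ETH-hardness of approximating 2-CSPs
and directed Steiner network, \emph{Proc. ITCS}, 2018.

\bibitem{feng} W.~Feng and H.~Guo, An FPRAS for two terminal reliability in
directed acyclic graphs, arXiv:2310.00938.

\bibitem{fung} W.~S. Fung, R.~Hariharan, N.~J.~A. Harvey and D.~Panigrahi, A
general framework for graph sparsification, \emph{Proc. STOC}, 2011.

\bibitem{gmt} O.~Geil, R.~Matsumoto and C.~Thomsen, On field size and success
probability in network coding, \emph{Proc. WAIFI 2008}, LNCS 5130, 157--173.
Numbering as in arXiv:0806.4510.

\bibitem{guang} X.~Guang and F.-W. Fu, The failure probability of random linear
network coding for networks, arXiv:1302.4147.

\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi
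and B.~Leong, A random linear network coding approach to multicast, \emph{IEEE
Trans. Inform. Theory} 52 (2006).

\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane, Which problems have
strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001).

\bibitem{jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain
and L.~Tolhuizen, Polynomial time algorithms for multicast network code
construction, \emph{IEEE Trans. Inform. Theory} 51 (2005).

\bibitem{khanna} S.~Khanna, A.~Putterman and M.~Sudan, Code sparsification and
its applications, \emph{Proc. SODA}, 2024.

\bibitem{liao} C.~Liao, Q.~Chen, B.~Laekhanukit and Y.~Zhang, Almost tight
approximation hardness for single-source directed $k$-edge-connectivity,
arXiv:2202.13088.

\bibitem{manurangsi} P.~Manurangsi, Tight running time lower bounds for strong
inapproximability of maximum $k$-coverage, unique set cover and related
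problems, \emph{Proc. SODA}, 2020.

\bibitem{mr} P.~Manurangsi and P.~Raghavendra, A birthday repetition theorem
and complexity of approximating dense CSPs, \emph{Proc. ICALP}, 2017.

\bibitem{marx} D.~Marx, Can you beat treewidth?, \emph{Theory of Computing} 6
(2010).

\bibitem{murota} K.~Murota, \emph{Matrices and Matroids for Systems Analysis},
Springer, 2000.

\bibitem{openai} OpenAI, Approximate counting of common bases of two matroids,
preprint, \url{github.com/openai/math}, 2026.

\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis, Optimization,
approximation, and complexity classes, \emph{J. Comput. System Sci.} 43 (1991).

\bibitem{raz} R.~Raz, A parallel repetition theorem, \emph{SIAM J. Comput.} 27
(1998).

\end{thebibliography}

\end{document}
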